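# A Threshold Law for Counterfactual Explanations on the Kolmogorov-Smirnov Test

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation on a failed Kolmogorov-Smirnov (KS) test is a smallest set of test points whose removal makes the test pass. There are usually many explanations, and a user's preference list selects one. We ask what the data contribute to the selected explanation and what the list contributes.

We attach a number $\theta_i$, computed from the data alone, to each of the $m$ test points. For every failed test and a uniformly random list, the selected explanation consists of the points $i$ ranked among the first $m\theta_i$, with $O(k^{2/3}m^{1/6})$ exceptions in expectation. Here $k$ is the explanation size. This rate is optimal throughout the range $\sqrt m\le k\le m/2$, and the law extends to lists correlated with the tested values. The numbers $\theta_i$ also estimate how many explanations there are and determine when an innocent group can receive all the blame. On sampled data, they converge to posterior probabilities of being anomalous.

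## 1 Introduction

A failed KS test reports that a test set differs from a reference set, but it names no data points. Cong, Chu, Yang and Pei [6] explain the failure by a smallest subset of the test set whose removal reverses it. Such subsets are far from unique, which is known as the Rashomon effect. Their method MOCHE therefore asks the user to rank the test points. It returns the lexicographically first explanation, called the *most comprehensible* one.

**Example 1 (Motivation).** In the case study of [6], 3,375 COVID-19 cases fail a KS test on age. The cases are ranked by the population of their health authority, and all 291 cases in the explanation come from the most populous authority. An analyst may wonder whether this is evidence about that authority. Would a random group of the same size, placed at the top of the list, have received all the blame too? Which cases would be blamed by a list that carried no information?

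To answer such questions, one has to separate the influence of the data from that of the list. MOCHE does not show this separation, since each of its decisions depends on the earlier ones. We show that the decisions are nevertheless almost independent. They are governed by one vector $\theta$, which we call the *blame profile*. Our results are as follows.

- **A threshold law.** Under a random list, point $i$ is blamed when its percentile in the list is at most $\theta_i$. The expected relative error is $O((\sqrt m/k)^{1/3})$ on every data set (Theorem 1). For lists correlated with the values, the percentile is taken conditionally on the value (Theorem 2).
- **Innocent groups.** A random group can receive all the blame once its density passes $\max_i\theta_i$, and this threshold is sharp (Theorem 3).
- **The Rashomon effect.** The logarithm of the number of explanations is the entropy of $\theta$, up to $O((km)^{1/3}\log m)$. MOCHE with a random list is close to a uniformly random explanation (Theorem 4).
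- **Tightness.** No rule that treats points independently improves the rate of Theorem 1. The counting bound is optimal up to its logarithm (Theorem 5).
- **Statistical meaning.** For samples from any two distinct distributions, $\theta$ converges to the posterior probability of being anomalous (Theorem 6).

## 2 Related Work

Cong et al. [6] bound the number of explanations by $\binom mk$ and use random lists in their runtime experiments. They do not describe the resulting explanations, and we know of no later work that does. Hinns et al. [12] study the selective reporting of counterfactual explanations for classifiers.

The explanations on a failed KS test are the bases of a lattice path matroid in the sense of Bonin, de Mier and Noy [3]. Cohen, Tetali and Yeliussizov [5] study how to sample such bases uniformly. Our blame profile is a classical object: it is Fujishige's minimum-norm base [10], and it is the slope of a taut string as used by Davies and Kovac [7]. Karger [14] and Soto [16] relate random subsets and random weights in a general matroid to its density structure.

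A threshold law cannot hold at that generality, even for lattice path matroids. If a basis takes one point from each of $m/2$ pairs, the threshold rule makes $m/4$ errors in expectation. Our results depend on the width of the KS acceptance band.

Several of our techniques are borrowed. The cube-root balance in Theorem 1 resembles the one in isotonic regression [17]. Counting through a maximum-entropy product distribution follows Barvinok and Hartigan [1]. We also use the cycle lemma [9] and Marton's coupling argument [15].

Estimating the proportion of contaminated data is well studied [2, 11], also through trimmed Kolmogorov distances [8]. The limit of $k/m$ in Theorem 6 is the proportion identified in that literature. Our concern is which points are selected.

## 3 Problem Formulation and Analysis

In this section, we recall the explanations of [6], describe them as paths in a corridor, and define the blame profile.

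### 3.1 Explanations on the KS Test

Let $R$ be a reference set of $n$ real numbers with empirical cumulative function $F_R$. The test set $T$ consists of points $1,\dots,m$ with values $t_1\le\dots\le t_m$. Tied points count as distinct. For a significance level $\alpha$, put
$$c_\alpha=\sqrt{\tfrac12\ln(2/\alpha)},\qquad \Omega_s=c_\alpha\sqrt{s+s^2/n}.$$
A set of $s\ge1$ test points passes the KS test if, for every real $v$, the number of its points with value at most $v$ is within $\Omega_s$ of $sF_R(v)$.

As in [6], we assume $\alpha\le 2/e^2\approx0.27$. Then $c_\alpha\ge1$, and a single point always passes.

**Definition 1** ([6])**.** Suppose that $T$ fails the test. An *explanation* is a smallest set $S\subseteq T$ such that $T\setminus S$ passes. Given a preference list $L$, that is, a total order on $T$, the *most comprehensible explanation* $I$ is the lexicographically first explanation.

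Throughout, $k$ is the explanation size, and
$$s=m-k,\qquad \Omega=\Omega_s,\qquad w=\lfloor\sqrt s\rfloor .$$
Thus $\sqrt s/2\le w\le\min(\Omega,s)$. We identify sets with indicator vectors. For a vector $x$, we write $x(K)=\sum_{i\in K}x_i$ and $x[j]=x_1+\dots+x_j$. Intervals of indices are written $(a,b]=\{a+1,\dots,b\}$. Implied constants in Sections 3–5 are absolute.

### 3.2 The Corridor of Cumulative Vectors

For $0<j<m$ with $t_j<t_{j+1}$, define
$$l_j=j-\lfloor sF_R(t_j)+\Omega\rfloor,\qquad u_j=j-\lceil sF_R(t_{j+1}-)-\Omega\rceil. \tag{1}$$
If $t_j=t_{j+1}$, put $l_j=-\infty$ and $u_j=\infty$. Put $l_0=u_0=0$ and $l_m=u_m=k$.

For $v<t_1$ and $v\ge t_m$, the conditions of the test do not depend on which $k$ points are removed. They hold because an explanation exists. Hence $S$ is an explanation if and only if $l_j\le S[j]\le u_j$ for all $j$. This restates Lemma 1 of [6].

The next lemma says that a path must keep at least $w$ points while it moves from the upper bound to the lower bound.

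**Lemma 1.** *If $0\le a<b\le m$, then $b-l_b\ge a-u_a+w$.*

*Proof.* Assume both bounds are finite, and let $z=sF_R(t_b)\in[0,s]$. If $a>0$, then $a-u_a\le\lceil z\rceil-w$, and otherwise $a-u_a=0$. If $b<m$, then $b-l_b\ge\lfloor z\rfloor+w$, and otherwise $b-l_b=s$. All four combinations give the claim. ∎

Let $p<q$. Replacing $q\in I$ by $p\notin I$ raises $I[j]$ by one for $p\le j<q$. Replacing $p\in I$ by $q\notin I$ lowers the same entries by one. This gives the **exchange rule**: if a replacement respects the bounds, then the outgoing point precedes the incoming point in $L$. Otherwise $I$ would not be lexicographically first.

### 3.3 The Blame Profile

**Definition 2.** The *blame profile* $\theta$ is the vector of least Euclidean norm in
$$B=\{x\in[0,1]^m:\ l_j\le x[j]\le u_j\text{ for all }j\}.$$

The profile does not depend on $L$, and its entries sum to $k$. A *run* of a set of indices is a maximal interval contained in it.

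**Lemma 2.**

*(a) $\theta$ is the only $x\in B$ such that $x_j<x_{j+1}$ implies $x[j]=u_j$, and $x_j>x_{j+1}$ implies $x[j]=l_j$.*

*(b) Let $K=(a,b]$ be a run of $\{i:\theta_i>t\}$ or of $\{i:\theta_i\ge t\}$. Then $\theta[a]=u_a$ and $\theta[b]=l_b$. Consequently $x(K)\ge\theta(K)$ for all $x\in B$, and $\sum_{i\in K}(1-\theta_i)\ge w$.*

*Proof.* (Necessity in (a)) If an implication fails, move a little mass from the larger of $x_j,x_{j+1}$ to the smaller. This stays in $B$ and reduces the norm.

(Sufficiency in (a)) For $x,z\in B$ and any vector $\varphi$, summation by parts gives
$$\sum_i\varphi_i(z_i-x_i)=\sum_{j=1}^{m-1}(\varphi_j-\varphi_{j+1})(z[j]-x[j]). \tag{2}$$
If $x$ satisfies the implications and $\varphi=x$, every term on the right is nonnegative. Hence $\|z\|\ge\|x\|$.

Part (b) follows from (a) and Lemma 1. ∎

In particular, $\theta$ is constant on tied points, and $\theta_i<1$ for all $i$.

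**Example 2.** Let the values $1,2,3$ occur $50,30,20$ times in $R$ and $20,30,50$ times in $T$, with $\alpha=0.05$. Then $k=31$, $u_{20}=0$ and $u_{50}=9$. The profile equals $0$, $0.3$ and $0.44$ on the three values.

## 4 Predicting Most Comprehensible Explanations

In this section, we prove the threshold law, first for uninformative lists and then for informative ones. We then return to the question in Example 1.

### 4.1 Markers and a Tail Bound

Lemma 1 does not prevent a path from moving quickly from the lower bound to the upper bound. However, this can happen only near a sparse set of indices.

**Lemma 3.** *There is a set of indices, called markers, with two properties.*

*(a) If $a<b$ and some explanation $S$ has $S[a]=l_a$ and $S[b]=u_b$, then $[a,b]$ contains a marker.*

*(b) An interval $K$ contains at most $2+\frac2w\sum_{i\in K}(1-\theta_i)$ markers.*

*Proof.* Among the intervals in (a), choose one with the smallest right end. Mark that end, discard all intervals containing it, and repeat. This gives (a). The chosen intervals $[a_r,b_r]$ satisfy $b_r<a_{r+1}$.

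Since $j-S[j]$ is nondecreasing, $a_r-l_{a_r}\le b_r-u_{b_r}$. Put $Y_j=j-\theta[j]$. By Lemma 1,
$$Y_{b_{r+1}}\ge b_{r+1}-u_{b_{r+1}}\ge a_{r+1}-l_{a_{r+1}}\ge b_r-u_{b_r}+w\ge a_r-l_{a_r}+w\ge Y_{a_r}+w.$$
Thus $Y_{b_{r+1}}\ge Y_{b_{r-1}}+w$, which gives (b). ∎

Let $\mathrm{kl}(\mu,t)$ be the relative entropy between Bernoulli distributions. We use the standard inequalities
$$(\sqrt\mu-\sqrt t)^2\le \mathrm{kl}(\mu,t)\le\frac{(\mu-t)^2}{t(1-t)}. \tag{3}$$

**Lemma 4.** *Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $t\in(0,1)$. Fix an index $j$ and a number $\mu\in(0,1)$ with $\mu\neq t$. Call an interval deviant if the average of $\xi$ on it is at least $\mu$ (when $\mu>t$) or at most $\mu$ (when $\mu<t$). The probability that some $(a,b]$ with $a\le j\le b$ and $b-a\ge h$ is deviant is at most*
$$2\exp\big(-h(\sqrt\mu-\sqrt t)^2/2\big).$$

*Proof.* Let $Z(K)$ be the likelihood ratio of mean $\mu$ against mean $t$ on $K$. On a deviant interval of length at least $h$, we have $Z((a,j])\,Z((j,b])\ge e^{h\,\mathrm{kl}(\mu,t)}$. So one factor is at least $e^{h\,\mathrm{kl}(\mu,t)/2}$. Each factor is a nonnegative martingale of mean one as its interval grows away from $j$. The maximal inequality and (3) finish the proof. ∎

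### 4.2 Uninformative Lists

We generate a uniformly random list by sorting independent uniform variables $U_1,\dots,U_m\in[0,1]$ in increasing order.

**Theorem 1.** *For every failed KS test and a uniformly random list, the set $J=\{i:U_i\le\theta_i\}$ satisfies*
$$\mathbb E\,|I\triangle J|\le124\,k^{2/3}m^{1/6}.$$
*For the set of points $i$ whose rank in $L$ is at most $m\theta_i$, the same bound holds with an extra term $\sqrt k+1$.*

*Proof.* Since $|I|=k=\mathbb E|J|$, we have $\mathbb E|I\triangle J|=2\,\mathbb E|J\setminus I|$. Put $h=\lceil(m^2/k)^{1/3}\rceil$. If the window $[i-h,i+h]$ leaves $[1,m]$ or contains a marker, let $\mu_i=0$. Otherwise let $\mu_i$ be the minimum of $\theta$ on the window.

(A witness interval) Suppose $i\notin I$ and $\mu_i>0$. We claim that there is an interval $K\ni i$ such that
$$|K|>h,\qquad \theta\ge\mu_i\text{ on }K,\qquad I(K)\ge\theta(K),\qquad\text{all of }I\cap K\text{ precedes }i\text{ in }L. \tag{4}$$

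Let $(a',b']$ be the run of $\{\theta\ge\mu_i\}$ that contains $i$. It contains the whole window. Let $a$ be the largest index in $[a',i)$ with $a=a'$ or $I[a]=l_a$. Let $b$ be the smallest index in $[i,b']$ with $b=b'$ or $I[b]=u_b$. Take $K=(a,b]$.

By Lemma 2(b), $I[a]\le\theta[a]$ and $I[b]\ge\theta[b]$ in all cases. Hence $I(K)\ge\theta(K)$.

We have $I[j]>l_j$ for $a<j<i$, and $I[j]<u_j$ for $i\le j<b$. So any point of $I\cap K$ can be replaced by $i$. By the exchange rule, it precedes $i$.

If $a=a'$ or $b=b'$, then $K$ contains $i$ and one side of the window, so $|K|>h$. Otherwise $[a,b]$ contains a marker, which lies outside the window, and again $|K|>h$. This proves (4), for every list $L$.

(One point) Condition on $U_i=t<\mu_i$. If $i\notin I$, then by (4) at least a fraction $\mu_i$ of the points $j\in K\setminus\{i\}$ have $U_j<t$. Apply Lemma 4 to the sequence with $i$ deleted, and integrate over $t$:
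$$\Pr[i\in J\setminus I]\le\theta_i-\mu_i+\int_0^{\mu_i}2e^{-h(\sqrt{\mu_i}-\sqrt t)^2/2}\,dt\le\theta_i-\mu_i+6\sqrt{\theta_i/h}. \tag{5}$$
Here the substitution $t=v^2$ bounds the integral by $4\sqrt{\pi\mu_i/(2h)}$. Inequality (5) is trivial when $\mu_i=0$.

(Summation) We have
$$\sum_i(\theta_i-\mu_i)=\int_0^1|\{i:\mu_i\le t<\theta_i\}|\,dt.$$
Let $K$ be a run of $\{\theta>t\}$, and put $\kappa=\sum_{i\in K}(1-\theta_i)\ge w$. By Lemma 3, $K$ contains at most $4\kappa/w$ markers. A point $i\in K$ has $\mu_i\le t$ only if its window leaves $K$ or contains one of these markers. There are at most $2h+(2h+1)4\kappa/w\le14h\kappa/w$ such points. Summing over the runs and integrating gives
$$\sum_i(\theta_i-\mu_i)\le\frac{14h}{w}\sum_i\theta_i(1-\theta_i)\le\frac{14h}{w}\cdot\frac{ks}{m}\le\frac{28hk}{\sqrt m}.$$
Since $\sum_i\sqrt{\theta_i}\le\sqrt{mk}$, inequality (5) yields
$$\mathbb E|J\setminus I|\le 28hk/\sqrt m+6\sqrt{mk/h}\le62\,k^{2/3}m^{1/6}.$$

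(Ranks) Let $r=\lfloor m\theta_i\rfloor<m$. Let $V$ be the $r$-th smallest of the variables $U_j$ with $j\ne i$, and put $V=0$ if $r=0$. Point $i$ has rank at most $m\theta_i$ exactly when $U_i<V$. The variable $V$ has mean $r/m$ and variance at most $\theta_i/m$. So the two rules disagree on $i$ with probability $\mathbb E|V-\theta_i|\le\sqrt{\theta_i/m}+1/m$. These terms sum to at most $\sqrt k+1$. ∎

### 4.3 Informative Lists

Now let $L$ sort independent scores $W_1,\dots,W_m$ in increasing order. The score $W_i$ has a continuous cumulative function $G_i$, which depends on $i$ only through the value $t_i$. We measure this dependence by
$$\Lambda=\sum_{i<m}\|G_i-G_{i+1}\|_\infty .$$

**Theorem 2.** *Let $J=\{i:G_i(W_i)\le\theta_i\}$ and $M=2\Omega+\sqrt{m\ln m}$. For every failed KS test,*
$$\mathbb E|I\triangle J|=O\big(k^{2/3}m^{1/6}+\sqrt{\Lambda mM}\big).$$

*Proof.* The variables $U_i=G_i(W_i)$ are independent and uniform. By Theorem 1 and the trivial bound $\min(2k,m)$, we may assume $k\ge\sqrt m$ and $0<\Lambda\le M$. Keep $h$ and $\mu_i$ as above. Then $h\le2\sqrt m$, so
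$$h'=h+\lceil\sqrt{mM/\Lambda}\rceil=O(\sqrt{mM/\Lambda}).$$

Wherever the bounds are finite, $|I[j]-\theta[j]|\le u_j-l_j\le2\Omega$. On a group of tied points, $\theta$ is constant. By symmetry, the part of $I$ in that group is a uniformly random subset given its size. Hoeffding's inequality for sampling without replacement [13] bounds the probability of a deviation $z$ from a prefix mean by $2e^{-2z^2/m}$. Hence the event $\mathcal E$ that $|I[j]-\theta[j]|\le M$ for all $j$ has probability at least $1-2/m$.

On $\mathcal E$, replace the witness $K$ of (4) by $K'=K\cap[i-h',i+h']$. Either $K'=K$ or $|K'|>h'$. In both cases,
$$|K'|>h\quad\text{and}\quad I(K')\ge(\mu_i-2M/h')\,|K'|.$$
Put $\Delta_i=\max_{|j-i|\le h'}\|G_j-G_i\|_\infty$. Every $j\in I\cap K'$ has $W_j<W_i$, and so $U_j\le U_i+\Delta_i$. The argument for (5) now gives
$$\Pr[i\in J\setminus I,\ \mathcal E]\le\theta_i-\mu_i+6\sqrt{\theta_i/h}+2M/h'+\Delta_i .$$
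Since $\sum_i\Delta_i\le2h'\Lambda$, the last two terms sum to $O(\sqrt{\Lambda mM})$. The other terms were summed in Theorem 1. The complement of $\mathcal E$ contributes at most $2$. ∎

**Example 3.** Suppose $n=m$, the values lie in a bounded interval, and a user suspects large values. She takes $W_i=-t_i+Z_i$ with independent standard normal noise $Z_i$. Then $\Lambda=O(1)$, and $G_i(W_i)$ depends only on $Z_i$. Up to $O(m^{5/6})$ points in expectation, she obtains the explanation that the noise alone would have produced.

### 4.4 Blaming an Innocent Group

**Theorem 3.** *Let $\theta^*=\max_i\theta_i$. Let $A$ contain each test point independently with probability $\gamma\in(0,1)$, and put $\delta=2\exp(-w(\sqrt\gamma-\sqrt{\theta^*})^2/2)$.*

*(a) If $\gamma>\theta^*$, then with probability at least $1-m\delta$, every list that ranks $A$ first gives $I\subseteq A$.*

*(b) If $\gamma<\theta^*$, then with probability at least $1-\delta$, the set $A$ contains no explanation.*

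*Proof.* (a) Suppose $i\in I\setminus A$ for such a list. Let $a<i$ be the last index with $I[a]=u_a$, and let $b\ge i$ be the first with $I[b]=l_b$. Put $K=(a,b]$. Lemma 1 gives $|K|\ge w$. Any point of $K\setminus I$ can replace $i$, so the exchange rule gives $A\cap K\subseteq I$. Therefore
$$A(K)\le l_b-u_a\le\theta(K)\le\theta^*|K|.$$
Apply Lemma 4 to each of the $m$ possible values of $a$.

(b) Fix a run $K$ of $\{\theta\ge\theta^*\}$. By Lemma 2(b), $|K|\ge w$, and every explanation has at least $\theta^*|K|$ points in $K$. Apply Lemma 4. ∎

So an explanation that lies entirely in the user's favored group is not surprising when that group's share of the test set is well above $\theta^*$.

## 5 Counting Explanations

In this section, we quantify the Rashomon effect. Let $N$ be the number of explanations. Write $H(t)=-t\ln t-(1-t)\ln(1-t)$, and $H(x)=\sum_iH(x_i)$ for a vector $x$.

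**Theorem 4.** *For every failed KS test,*
$$H(\theta)-O\big((km)^{1/3}\log m\big)\le\ln N\le H(\theta).$$
*Moreover, a uniformly random explanation $S$ can be coupled with a uniformly random list so that $\mathbb E|S\triangle I|=O(k^{2/3}m^{1/6}\sqrt{\log m})$.*

*Proof.* (Upper bound) By Lemma 2(b), every explanation $S$ lies in $\{\theta>0\}$. Put $\varphi_i=\ln(\theta_i/(1-\theta_i))$. Where $\theta_i=0$, use instead one finite value below all the others. For the set $J$ of Theorem 1, identity (2) gives
$$\Pr[J=S]=e^{-H(\theta)+\Phi(S)},\qquad\Phi(S)=\sum_j(\varphi_j-\varphi_{j+1})(S[j]-\theta[j]). \tag{6}$$
Every term of $\Phi(S)$ is nonnegative by Lemma 2(a). Hence $N\le e^{H(\theta)}$.

(Lower bound) If $k<\sqrt m$, then $H(\theta)\le k\ln(em/k)$ is already within the error term. So assume $k\ge\sqrt m$. We cut $(0,m]$ into pieces and count sets with $S[j]=\lceil\theta[j]\rceil$ at every cut. Such sets satisfy the bounds at the cuts.

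*Step 1: one bound per piece.* The sequence $Y_j=j-\lceil\theta[j]\rceil$ rises from $0$ to $s$ in steps of $0$ or $1$. Cut $(0,m]$ into at most $s/w+1$ intervals $(a,b]$ with $Y_b-Y_a\le w$.

On such an interval, $Y_a\le j-S[j]\le Y_b$. So $u_j$ can be violated only if $j-u_j>Y_a$, and $l_j$ only if $j-l_j<Y_b$. By Lemma 1, no index of the first kind strictly precedes one of the second kind. Cut once more at the last index of the second kind, if there is one. We now have $O(\sqrt m)$ pieces. Inside each, only upper bounds or only lower bounds matter.

*Step 2: small variation.* Put $g=\lceil(m/\sqrt k)^{1/3}\rceil$ and $y_p=\sin^2(\pi p/(2g))$ for $0\le p\le g$. Cut also at both ends of every run of $\{\theta>y_p\}$, for $1\le p<g$. Since $y_p\ge(p/g)^2$, Lemma 2(b) bounds the number of new cuts by
$$\frac2w\sum_i(1-\theta_i)\,g\sqrt{\theta_i}\le\frac{2g\sqrt{sk}}{w}\le4g\sqrt k .$$
There are now $O((km)^{1/3})$ pieces. On each, $\theta$ lies between two consecutive grid values $y<y'$.

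*Step 3: straightening.* On each piece, replace $\theta$ by a vector $x$ with the same sum and with entries in $[y,y']$, all but at most one of which equal $y$ or $y'$. If upper bounds matter, sort the entries increasingly, so that $x[j]\le\theta[j]$. Otherwise sort them decreasingly, so that $x[j]\ge\theta[j]$.

The average entropy lost per point is at most the largest gap between $H$ and its chord on $[y,y']$. At $t\in(y,y')$, the gap is $\mathbb E\,\mathrm{kl}(X,t)$, where $X\in\{y,y'\}$ has mean $t$. By (3), this is at most
$$\frac{(t-y)(y'-t)}{t(1-t)}\le\frac{(y'-y)^2}{y'(1-y)}\le\frac{\pi^2}{g^2}.$$
The last step uses $\sin^2\beta'-\sin^2\beta\le2\sin(\beta'-\beta)\sin\beta'\cos\beta$ for $0\le\beta\le\beta'\le\pi/2$. Thus $H(x)\ge H(\theta)-\pi^2(km)^{1/3}$.

*Step 4: counting paths.* Each piece splits into at most three intervals on which $x$ is constant. In such an interval $(a,b]$ of length $r$, place $q=\lceil x[b]\rceil-\lceil x[a]\rceil$ points of $S$.

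Every placement has a cyclic shift whose path stays weakly below the chord joining its ends: start where the excess over the chord is largest. Likewise, some shift stays weakly above the chord. So there are at least $\binom rq/r$ placements of each kind.

If upper bounds matter, use the first kind. Then $S[j]<x[j]+1\le u_j+1$, so $S[j]\le u_j$. Otherwise use the second kind, for which $S[j]\ge x[j]\ge l_j$. All resulting sets are explanations.

Since $|q-x((a,b])|<1$, Stirling's formula gives $\ln\big(\binom rq/r\big)\ge rH(x_b)-O(\log m)$. Summing over the intervals proves the lower bound.

(Coupling) Let $p_i$ be the probability that a uniformly random explanation contains $i$, given its intersection with $(0,i-1]$. Generate $S$ in order, taking $i$ when $U_i\le p_i$. By the chain rule for relative entropy and (6),
$$\sum_i\mathbb E\,\mathrm{kl}(p_i,\theta_i)\le H(\theta)-\ln N .$$
Also $\sum_i\mathbb E(\sqrt{p_i}+\sqrt{\theta_i})^2\le4k$. By (3) and the Cauchy-Schwarz inequality,
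$$\mathbb E|S\triangle J|=\sum_i\mathbb E|p_i-\theta_i|\le2\sqrt{k\,(H(\theta)-\ln N)} .$$
Use the same $U_i$ for the list, and apply Theorem 1. ∎

## 6 Tightness

In this section, we show that neither exponent can be improved.

**Theorem 5.** *Fix $\alpha$. There is $c>0$ such that, for all large $m$ and all integers $k$ with $\sqrt m\le k\le m/2$, some failed KS test with $n=m$ and explanation size $k$ has the following properties.*

*(a) Let the list be uniformly random. Let $J'$ be any random set whose indicators are mutually independent, coupled with the list in any way. Then $\mathbb E|I\triangle J'|\ge c\,k^{2/3}m^{1/6}$.*

*(b) $\ln N\le H(\theta)-c\,(km)^{1/3}$.*

*Proof.* (The test set) The test set consists of blocks of tied points. Block $b$ has value $b$, starting from $b=0$. Each block has a *quota*, the number of points we intend to remove from it. Put
$$d=\lfloor(k/\sqrt m)^{1/3}\rfloor,\qquad h=3000d^2\lceil m/k\rceil,\qquad q_p=500d(d+p)\quad(1\le p\le d+1).$$
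Then $500d^2\le q_p\le1500d^2$ and $q_p/h\le k/(2m)\le1/4$.

A *tooth* consists of $d$ *ordinary* blocks followed by a *spacer*. The ordinary blocks have size $h$ and quotas $q_1,\dots,q_d$. The spacer has size $gh$ and quota $gq_{d+1}$, where $g=\lceil4\Omega/h\rceil$. A tooth has $O(\sqrt m)$ points. Take $\lfloor\varepsilon\sqrt m\rfloor$ consecutive teeth, with $\varepsilon=\varepsilon(\alpha)>0$ so small that they hold at most $m/20$ points. There are $\Theta((km)^{1/3})$ ordinary blocks.

For integers $0\le\rho\le m$, put
$$\mathrm{lo}(\rho)=\lceil s\rho/m-\Omega\rceil,\qquad\mathrm{hi}(\rho)=\lfloor s\rho/m+\Omega\rfloor.$$
Both increase in steps of $0$ or $1$. The rounding error in $\mathrm{lo}(\rho)$ is the fractional part of $\Omega+k\rho/m$. As $\rho$ ranges over $[0.6m,0.7m]$, this number passes an integer, in steps of at most $1/2$. So the error is below $1/2$ for some $\rho_0$ in that range.

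Before the teeth, place block $0$, with size $\mathrm{lo}(\rho_0)$ and quota $0$. After them, place a last block that brings the total size to $m$ and the total quota to $k$. This is possible because the earlier quotas sum to less than $k$ and the earlier blocks keep at most $0.8s$ points.

(The reference set) For each block $b$ but the last, let $Y_b$ be the total size minus the total quota of blocks $0,\dots,b$. For large $m$ we have $0.5s\le Y_b\le0.8s$, so $Y_b$ is a value of both $\mathrm{lo}$ and $\mathrm{hi}$. For $b\ge1$, choose $\rho_b$ with $\mathrm{lo}(\rho_b)=Y_b$. If $b$ is a spacer, choose $\rho_b'$ with $\mathrm{hi}(\rho'_b)=Y_b$. Otherwise put $\rho'_b=\rho_b$.

A spacer keeps more than $2\Omega$ points. Hence $\rho_{b-1}\le\rho'_b\le\rho_b$, where $\rho_{-1}=0$. Put $\rho'_b-\rho_{b-1}$ reference points at $b$ and $\rho_b-\rho'_b$ at $b+\frac12$. Put the remaining reference points at the value of the last block.

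(Size and profile) By construction, removing the quotas makes the test pass. Keeping $s'>s$ points would require at least $s'\rho_0/m-\Omega_{s'}$ points of value $0$. This quantity increases with $s'$. At $s'=s+1$, it exceeds $\mathrm{lo}(\rho_0)$ by at least $0.6-0.5-O(m^{-1/2})>0$. So $T$ fails the test, and the explanation size is $k$.

At every block end $j$, the bound $u_j$ is the cumulative quota. At the end of a spacer, also $l_j=u_j$. Thus every explanation meets the upper bound at both ends of every tooth. By Lemma 2(a), $\theta$ equals quota divided by size on each block.

(Quotas are usually met) Let $j$ end the $p$-th ordinary block of a tooth, and suppose $I[j]<u_j$. Let $a<j<b$ be the nearest indices at which $I$ meets the upper bound. Then $(a,j]$ and $(j,b]$ are unions of blocks of this tooth, and
$$I((a,j])<\frac{q_p}{h}(j-a),\qquad I((j,b])>\frac{q_{p+1}}h(b-j).$$
Let $\sqrt t$ be the midpoint of $\sqrt{q_p/h}$ and $\sqrt{q_{p+1}/h}$. Suppose that $\{i:U_i\le t\}$ has density at least $q_p/h$ on $(a,j]$ and at most $q_{p+1}/h$ on $(j,b]$. Then a point of $(a,j]\setminus I$ with $U_i\le t$ can replace a point of $I\cap(j,b]$ with $U_i>t$. This contradicts the exchange rule.

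So one of the two intervals is deviant, and Lemma 4 gives
$$\Pr[I[j]<u_j]\le4\exp\big(-(\sqrt{q_{p+1}}-\sqrt{q_p})^2/8\big)\le4e^{-5}<0.05 .$$
Hence $I$ takes exactly the quota from a given ordinary block with probability at least $0.9$.

(Proof of (a)) We use the fact that a sum of independent Bernoulli variables with variance $v$ takes each value with probability at most $v^{-1/2}$. This follows by Fourier inversion, since its characteristic function has modulus at most $e^{-2vz^2/\pi^2}$ for $|z|\le\pi$.

Fix an ordinary block with quota $q$. Let $D$ be the expected size of $I\triangle J'$ in it. We show $D\ge\sqrt q/25$, and may assume $D\le q/4$.

By symmetry, all points of the block lie in $I$ with the same probability $\tau$. We have $h\tau\ge0.9q$ and $1-\tau\ge0.9\cdot\frac34$, so $h\tau(1-\tau)\ge0.6q$. The function $z(1-z)$ is $1$-Lipschitz on $[0,1]$. Hence the number of points of $J'$ in the block has variance at least $0.6q-D\ge q/3$.

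That number is therefore within $\sqrt q/10$ of $q$ with probability at most $(\sqrt q/5+1)\sqrt{3/q}<1/2$. It follows that $D\ge0.4\cdot\sqrt q/10$. Summing over the ordinary blocks proves (a).

(Proof of (b)) By (6), $Ne^{-H(\theta)}=\sum_S\Pr[J=S]e^{-\Phi(S)}$, where $S$ ranges over the explanations. Keep only the terms of $\Phi$ at the ends $j$ of ordinary blocks. There $e^{\varphi_j-\varphi_{j+1}}\le q_p/q_{p+1}\le1-\frac1{3d}$, so
$$Ne^{-H(\theta)}\le\mathbb E\prod_j\mathbf 1\{J[j]\le u_j\}\Big(1-\frac1{3d}\Big)^{u_j-J[j]} .$$
Given the earlier blocks, $J[j]$ has variance at least $375d^2$. So each factor has conditional mean at most $3d/\sqrt{375d^2}<1/2$. This proves (b). ∎

## 7 Explanations on Sampled Data

In this section, we identify what the profile estimates. Let $R$ and $T$ be independent i.i.d. samples from distinct distributions $P$ and $Q$ on $\mathbb R$. The test then fails with probability tending to one.

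Let $\lambda=\inf Q(K)/P(K)$, over real intervals $K$ with $P(K)>0$. This is the largest number with $Q\ge\lambda P$, and $\lambda<1$. We regard $\lambda P$ as the regular part of $Q$ and the rest as anomalous. A point of value $v$ is then anomalous with posterior probability
$$\eta(v)=\frac{d(Q-\lambda P)}{dQ}(v)\in[0,1].$$

**Theorem 6.** *Fix $P\ne Q$ and $\alpha$, and let $m\to\infty$ with $m/n$ bounded. Then, in probability,*
$$\frac km\to1-\lambda\qquad\text{and}\qquad\frac1m\sum_i\big(\theta_i-\eta(t_i)\big)^2\to0 .$$

*Proof.* Let $P_n$ and $Q_m$ be the empirical measures. We use two standard Vapnik-Chervonenkis bounds [4], each valid for either sample.

1. For fixed $\varepsilon>0$, with probability tending to one, $|P_n(K)-P(K)|\le\varepsilon P(K)+O_\varepsilon(\log n/n)$ for all intervals $K$.
2. For a fixed bounded $f$, the empirical mean of $f\mathbf 1_A$ converges in probability to its expectation, uniformly over unions $A$ of at most $2\sqrt m$ intervals. This class has VC dimension $O(\sqrt m)$.

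(The size) For each interval $K$, passing the test requires $sP_n(K)-2\Omega\le mQ_m(K)$. Hence $s/m\le\lambda+o_P(1)$.

Conversely, let $s_0=\lambda'm$ with $0<\lambda'<\lambda$. By the first bound,
$$E=\sup_K\big(s_0P_n(K)-mQ_m(K)\big)^+=O_P(\log m).$$
Scan $T$ in increasing order. Keep a point of value $v$ whenever the number kept stays at most $s_0F_R(v)$. Considering the last rejected point of value at most $v$ shows that the number kept up to $v$ lies in $[s_0F_R(v)-E-1,\ s_0F_R(v)]$.

The total $s'$ therefore lies in $[s_0-E-1,s_0]$, and all cumulative counts are within $E+1$ of $s'F_R$. So the kept set passes with probability tending to one. This proves $s/m\to\lambda$.

(An inner product) Write $\eta_i=\eta(t_i)$. Since $\theta\in B$, each interval $K$ satisfies
$$\sum_{t_i\in K}\theta_i=mQ_m(K)-sP_n(K)+O(\Omega)=m\int_K\eta\,dQ+o_P(m).$$
Approximating $\eta$ in $L^1(Q)$ by step functions gives
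$$\sum_i\theta_i\eta_i=\sum_i\eta_i^2+o_P(m). \tag{7}$$

(The norm) Let $(a,b]$ be a run of $\{\theta>t\}$. It consists of exactly the test points with values in $K=[t_{a+1},t_b]$. By Lemma 2(b), (1) and $\Omega\ge1$,
$$\sum_{a<i\le b}(1-\theta_i)=(b-l_b)-(a-u_a)\ge sP_n(K).$$
There are at most $s/w\le2\sqrt m$ runs. Let $A_t$ be the union of their intervals $K$. By the second bound, uniformly in $t$,
$$\sum_{\theta_i>t}\theta_i\le mQ_m(A_t)-sP_n(A_t)=\sum_{\theta_i>t}\eta_i+o_P(m).$$
Integrating over $t\in[0,1]$ gives $\sum_i\theta_i^2\le\sum_i\theta_i\eta_i+o_P(m)$. Together with (7), this proves the theorem. ∎

By Theorems 1 and 6, MOCHE with a random list differs in $o_P(m)$ points from $\{i:U_i\le\eta(t_i)\}$. That set is an independent draw from the posterior distribution of the set of anomalies. Hence the fraction of blamed points that are truly anomalous tends to $\int\eta^2dQ\big/\int\eta\,dQ$.

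## 8 Conclusions

For the random lists studied here, the most comprehensible explanation separates into two parts. The data fix a threshold $\theta_i$ for each point, and the list supplies a percentile to compare with it. For uniform lists, the worst-case error of this description is $\Theta(k^{2/3}m^{1/6})$ when $\sqrt m\le k\le m/2$. The same thresholds govern the number of explanations and the size of an innocent group that can be blamed.

We have not optimized the constants or run experiments, and the constant in Theorem 1 is too large to be informative for test sets of a few thousand points. It remains open whether the logarithms in Theorem 4 can be removed, and how much smaller the error is on samples from smooth distributions.
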